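\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Unified Convergence Results for UGM\\ in Smooth and Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Ma and Yang recently placed several accelerated gradient methods in one framework, UGM, and proved their Q-linear convergence with one family of Lyapunov functions. In this paper, we give a simpler proof of their results. We move the origin to the point reached by the current gradient step of size $1/\mu$. The decrease of the Lyapunov function is then bounded below by a combination of four squared norms, with no inner product, and a single scalar comparison settles all the fixed-parameter methods. Their one-step inequalities follow by discarding two squares, and we also prove their guarantees for varying and adaptive parameters. No symbolic computation is needed. For the triple momentum method, the contraction factor of their Lyapunov function improves from about $1-1/(2\sqrt\kappa)$ to $1-1/\sqrt\kappa$.
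\end{abstract}
\noindent\textbf{Mathematical Subject Classifications}: 90C25, 90C30, 65K05

\section{Introduction}
Fix $0<\mu<L$ and consider the minimization of an $L$-smooth, $\mu$-strongly convex function $f$ on $\mathbb{R}^n$. Write $x^*$ for the minimizer, $f_*:=f(x^*)$, and $\kappa:=L/\mu$. Starting from $z^0=x^0$, the UGM framework of Zhou, Ma and Yang \cite{ZMY26} iterates
\begin{equation}\label{ugm}
\left\{\quad
\begin{aligned}
y^{k+1}&=x^k-\tfrac1L\nabla f(x^k),\\
w^{k+1}&=x^k-\tfrac1\mu\nabla f(x^k),\\
z^{k+1}&=q_kz^k+(1-q_k)w^{k+1},\\
x^{k+1}&=(\theta_ky^{k+1}+z^{k+1})/(1+\theta_k),
\end{aligned}\right.
\end{equation}
where $q_k\in(0,1)$ and $\theta_k\neq-1$. Suitable constant parameters give the fast gradient method (FGM) \cite{N04}, the strongly convex optimized gradient method (SC-OGM) \cite{PPR23}, the triple momentum (TM) method \cite{VFL18}, and the accelerated over-relaxation heavy-ball method (AOR-HB) \cite{WC25}; see Appendix~\ref{app}. With
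\[
\phi(u):=f(u)-f_*-\frac1{2L}\|\nabla f(u)\|^2,
\]
the Lyapunov function of \cite{ZMY26} is
\begin{equation}\label{ly}
G_k:=\phi(x^k)+\frac{a_k\mu}{2}\|z^{k+1}-x^*\|^2,\qquad a_k>0.
\end{equation}
For $a_k\equiv a$ it is denoted by $F_k(a)$, and $E_k(a):=F_k(a)+\frac1{2L}\|\nabla f(x^k)\|^2$.

The main result of \cite{ZMY26} is a one-step inequality for these functions (Theorems 3.1 and 4.1 there), together with the Q-linear rates drawn from it, which we list in Table~\ref{tab}. The inequality contains an inner product of unknown sign. When its coefficient does not vanish, as for the TM method, extracting a rate takes considerable algebra. We avoid this work by using ideas from three lines of research.
\begin{itemize}
\item \textbf{Potential functions.} Short Lyapunov proofs for FGM are given in \cite{BG19,DST21}, and Park et al.\ \cite{PPR23} analyze SC-OGM with $F_k(1)$. These proofs compare the new iterate with the preceding one and with $x^*$. Both \cite{ZMY26} and the present paper keep this pattern.

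\item \textbf{Short and long steps.} Bubeck et al.\ \cite{BLS15} and Drusvyatskiy et al.\ \cite{DFR18} explain acceleration through the short step $x-\nabla f(x)/L$ and the long step $x-\nabla f(x)/\mu$, the latter being the center of a quadratic lower model. Completing the square about the long step is taken from these works.

\item \textbf{Interpolation.} Taylor et al.\ \cite{THG17} showed that one two-point inequality captures both smoothness and strong convexity. It underlies the optimal rates in \cite{CHVL18,ZSC20,TD23}. In particular, the TM method is known to contract a different Lyapunov function, built from $f-\frac\mu2\|\cdot-x^*\|^2$, by the factor $(1-1/\sqrt\kappa)^2$ \cite{CHVL18,ZSC20}. Those statements do not assert a contraction of \eqref{ly}.
\end{itemize}

\subsection{Our approach and contributions}
We measure every point from the current long step. This has the following consequences.
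\begin{enumerate}
\item[(i)] Two instances of one inequality and a one-line identity give a one-step bound free of inner products, for fixed and varying parameters at once (Theorem~\ref{thm:dist}). The one-step inequalities of \cite{ZMY26} are weakenings of it (Theorem~\ref{thm:zmy}).

\item[(ii)] The Cauchy--Schwarz inequality turns this bound into a scalar test (Theorem~\ref{thm:test}), which covers all four fixed-parameter methods. For the TM method, the test replaces the weighted AM--GM estimate, the optimization over $a$, the auxiliary Lemma C.1 and the Taylor expansion in \cite{ZMY26}, and it gives a better rate. For AOR-HB, two elementary bounds replace a computer-verified equivalence involving a polynomial of degree seven.

\item[(iii)] In Section~\ref{sec:vary} we prove the guarantees for UGM-I, UGM-II and UGM-III \cite[Theorems 4.2--4.4]{ZMY26}. In the variable $\theta/(1+\theta)$, the quadratic behind UGM-III is always concave, which removes the three cases of \cite[Lemma 4.6]{ZMY26}.
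\end{enumerate}
The original derivation of the one-step inequalities is not long, and most of our savings lie in (ii) and (iii). The algorithms and Lyapunov functions are those of \cite{ZMY26}, but no result of that paper is used in our proofs.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccccc}
\toprule
Method & $q$ & $\theta$ & Lyapunov function & Rate in \cite{ZMY26} & Rate here\\
\midrule
FGM & $1-\frac1{\sqrt\kappa}$ & $\frac1{1-q}$ & $F_k(1)$ & $q$ & $q$\\
SC-OGM & $\varrho_0$ & $\frac1{1-q}$ & $F_k(1)$ & $q$ & $q$\\
TM & $1-\frac1{\sqrt\kappa}$ & $\frac{q}{2(1-q)}$ & $F_k\big(2\sqrt{\frac{\kappa+1}{(\kappa-1)q}}\big)$ & $\varrho_*\sim1-\frac1{2\sqrt\kappa}$ & $q$\\
AOR-HB & $1-\frac{2\sqrt\kappa+3-\tau}{2m}$ & $\frac{\kappa(1-q)}{2q-1}$ & $E_k\big(\frac{2q-1}{\kappa(1-q)^2}\big)$ & $q$ & $q$\\
\midrule
UGM-I, II, III & \multicolumn{2}{c}{see Section~\ref{sec:vary}} & $G_k$ & $\varrho\in[\varrho_0,\frac{\kappa-1}{\kappa+1})$ & $\varrho$\\
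\bottomrule
\end{tabular}
\caption{Parameters and Q-linear rates. The constants $\varrho_0$, $\tau$ and $m$ are defined in \eqref{const}.}
\label{tab}
\end{table}

\subsection{Preliminaries and notation}
The only property of $f$ that we use is the standard pair of bounds
\begin{equation}\label{quad}
\frac\mu2\|v-u\|^2\le f(v)-f(u)-\langle\nabla f(u),v-u\rangle\le\frac L2\|v-u\|^2,\qquad u,v\in\mathbb{R}^n,
\end{equation}
in the Euclidean norm. We set
\begin{equation}\label{const}
c:=1-\frac1\kappa,\quad \sigma:=\sqrt{8\kappa+1},\quad \varrho_0:=\frac{\sigma-3}{\sigma+1},\quad \tau:=\sqrt{4\sqrt\kappa+5},\quad m:=(\sqrt\kappa+1)^2.
\end{equation}
Note that $\kappa(1-\varrho_0)^2=1+\varrho_0$, since both sides equal $2(\sigma-1)/(\sigma+1)$.

\section{UGM viewed from the long step}\label{sec:view}
The proof rests on two observations.

\paragraph{Observation 1: Function values are controlled by distances to the long step.}
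The next lemma is the interpolation inequality of \cite{THG17} with its squares completed; see \cite{K24} for a related use of short steps as variables. We prove it by the familiar comparison of an upper and a lower quadratic model.

\begin{lemma}[Comparison with the long step]\label{lem:key}
We have $\phi\ge0$. Moreover, for $u,x\in\mathbb{R}^n$, let $y=u-\nabla f(u)/L$ and $w=x-\nabla f(x)/\mu$. Then
\begin{equation}\label{key}
\frac2\mu\big(\phi(u)-\phi(x)\big)\ge\frac1c\|y-w\|^2-c\|x-w\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Translate so that $w=0$, that is, $\nabla f(x)=\mu x$. The lower bound in \eqref{quad} at $x$ and the upper bound at $u$ read
\[
\phi(x)-\frac{\mu c}2\|x\|^2+\frac\mu2\|v\|^2\le f(v)-f_*\le\phi(u)+\frac L2\|v-y\|^2 .
\]
Taking $v=y$ in the second inequality gives $\phi(u)\ge0$. Taking $v=y/c$ gives \eqref{key}, because then $\|v\|^2-\kappa\|v-y\|^2=c\|v\|^2=\|y\|^2/c$.
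\end{proof}

\paragraph{Observation 2: The $z$-update is a dilation about the long step.}
From now on, fix $k\ge0$ and $\varrho\in(0,1)$, and abbreviate
\begin{gather*}
x:=x^{k+1},\quad y:=y^{k+1},\quad z:=z^{k+1},\quad g:=\nabla f(x),\\
q:=q_{k+1},\quad\theta:=\theta_k,\quad a:=a_k,\quad A:=(1-q)a,\quad\eta:=\frac1\varrho-1.
\end{gather*}
Translating $f$ and all iterates preserves \eqref{ugm} and \eqref{ly}. We may therefore \emph{place the origin at $w^{k+2}=x-g/\mu$}, after which \eqref{ugm} gives
\begin{equation}\label{centered}
g=\mu x,\qquad z^{k+2}=qz,\qquad(1+\theta)x=\theta y+z.
\end{equation}
The origin depends on $k$. This is harmless, since every estimate below concerns one step.

\section{Unified analysis via squared distances}\label{sec:uni}
In this section, we establish the one-step bounds and apply them to the fixed-parameter methods. We assume throughout that
\begin{equation}\label{weights}
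q_{k+1}a_{k+1}\le\varrho a_k,
\end{equation}
which for constant parameters means $q\le\varrho$.

\begin{theorem}\label{thm:dist}
Under \eqref{weights}, and with the origin at $w^{k+2}$,
\begin{equation}\label{dist}
\frac2\mu\Big(G_k-\frac1\varrho G_{k+1}\Big)\ge\frac1c\|y\|^2+A\|z\|^2-\frac c\varrho\|x\|^2-\Big(\frac Aq-\frac\eta c\Big)\|x^*\|^2.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:key} with $u=x^k$ and with $u=x^*$, and an expansion in which the cross terms cancel, give
\begin{align}
\tfrac2\mu\big(\phi(x^k)-\phi(x)\big)&\ge\tfrac1c\|y\|^2-c\|x\|^2,\nonumber\\
-\tfrac2\mu\phi(x)&\ge\tfrac1c\|x^*\|^2-c\|x\|^2,\label{star}\\
a\|z-x^*\|^2-\tfrac aq\|qz-x^*\|^2&=A\|z\|^2-\tfrac Aq\|x^*\|^2.\nonumber
\end{align}
Add these with weights $1,\eta,1$, and use $z^{k+2}=qz$ and $a_{k+1}/\varrho\le a/q$.
\end{proof}

Since $\phi\ge0$, inequality \eqref{star} also shows that
\begin{equation}\label{ball}
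\|x^*\|\le c\|x\|.
\end{equation}
We first recover the one-step inequalities of \cite{ZMY26}. Their right-hand sides consist of the following quantities, none of which depends on the origin:
\begin{align*}
D&:=\frac Aq-\eta, & S&:=\langle g,x-x^*\rangle-\frac\mu2\|x-x^*\|^2,\\
\Gamma&:=\frac{\varrho+1}{2L\varrho}-\frac{(1-q)A}{2q\mu}, & R&:=\Big(\frac1\theta-A\Big)\langle g,x-z\rangle+\frac{\mu A}2\|x-z\|^2.
\end{align*}

\begin{theorem}[Theorems 3.1 and 4.1 of \cite{ZMY26}]\label{thm:zmy}
If \eqref{weights} holds and $\theta\ne0$, then
\begin{equation}\label{zmy}
G_k-\frac1\varrho G_{k+1}\ge DS+\Gamma\|g\|^2+R.
\end{equation}
In particular, for constant parameters with $q\le\varrho$ and any $a>0$, this bound holds for $F_k(a)$, and
\begin{equation}\label{zmyE}
E_k(a)-\frac1\varrho E_{k+1}(a)\ge\frac1{2L}\|\nabla f(x^k)\|^2+DS+\Big(\Gamma-\frac1{2L\varrho}\Big)\|g\|^2+R.
\end{equation}
\end{theorem}
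\begin{proof}
The definitions, with $g=\mu x$ and $x-z=\theta(y-x)$, give
\[
\tfrac2\mu S=\|x\|^2-\|x^*\|^2,\qquad
\tfrac2\mu R=2\langle x,y\rangle+A\|z\|^2-(2+A)\|x\|^2,\qquad
2\mu\Gamma=2+A-D-c-\tfrac c\varrho .
\]
Hence $2/\mu$ times the right-hand side of \eqref{zmy} equals the right-hand side of \eqref{dist} minus
\[
\frac1c\|y-cx\|^2+\eta\Big(\frac1c-1\Big)\|x^*\|^2\ge0.
\]
This proves \eqref{zmy}, and \eqref{zmyE} follows from the definition of $E_k(a)$.
\end{proof}

For the fixed-parameter rates we do not need Theorem~\ref{thm:zmy}. It is easier to stay with \eqref{dist}.

\begin{theorem}[Scalar test]\label{thm:test}
Under \eqref{weights},
\begin{equation}\label{test}
G_k-\frac1\varrho G_{k+1}\ge\frac{N-M}{2\mu}\|g\|^2,\quad\text{where}\quad
N:=\frac{(1+\theta)^2}{c\theta^2+1/A},\quad M:=c\max\Big\{\frac1\varrho,\,1+\frac{cA}q\Big\}.
\end{equation}
In particular, $M\le N$ implies $G_{k+1}\le\varrho G_k$.
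\end{theorem}
\begin{proof}
By \eqref{centered} and the Cauchy--Schwarz inequality, $\frac1c\|y\|^2+A\|z\|^2\ge N\|x\|^2$. The rest of the right-hand side of \eqref{dist} is affine in $\|x^*\|^2$, which lies in $[0,c^2\|x\|^2]$ by \eqref{ball}. The smaller of its two endpoint values is $-M\|x\|^2$.
\end{proof}

We now take $\varrho=q$ and go through Table~\ref{tab}. Here $qM=c\max\{1,q+cA\}$, and
\begin{equation}\label{bal}
\theta A=1\quad\Longrightarrow\quad N=\frac{(1+A)^2}{1+A-1/\kappa}\ge1+A+\frac1\kappa .
\end{equation}
\begin{enumerate}
\item[(i)] FGM and SC-OGM: With $a=1$, we have $A=1-q=1/\theta$ and $qM=c$. By \eqref{bal},
\[
q(N-M)\ge\frac{1+q}\kappa-(1-q)^2\ge0,
\]
since $\kappa(1-q)^2$ equals $1$ for FGM and $1+q$ for SC-OGM. Thus $F_{k+1}(1)\le qF_k(1)$.

\item[(ii)] TM method: Put $t=1/\sqrt\kappa=1-q$ and $a=2\beta/c$, with any $\beta\in[1,1/q]$. Then $cA=2t\beta$, $\theta=q/(2t)$ and $c/(1+\theta)=2tq$, so that
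\[
\frac MN=q\,(q+2t\beta)\Big(q^2+\frac{2t}\beta\Big).
\]
This is convex in $\beta$, and at both $\beta=1$ and $\beta=1/q$ it equals $(1-t)(1+t)(1+t^2)<1$. Thus $F_{k+1}(a)\le qF_k(a)$. The weight in Table~\ref{tab} is included, since it corresponds to $\beta^2=(1-t^4)/q\in[1,1/q]$.

\item[(iii)] AOR-HB: Since $3<\tau<2\sqrt\kappa+3$, we have
\[
0<1-q<\frac{\sqrt\kappa}m\qquad\text{and}\qquad 2q-1=\frac{\kappa+\tau-2}m>\frac\kappa m.
\]
Hence $a=\frac{2q-1}{\kappa(1-q)^2}>m/\kappa>1$. It follows that $q+A\ge1$ and $qM\le c(q+A)\le q+A-1/\kappa$. As $\theta A=1$, \eqref{bal} gives
\[
q(N-M)\ge\frac{1+q}\kappa-(1-q)A=\frac{2-q}\kappa\ge\frac1\kappa.
\]
By \eqref{test}, $E_{k+1}(a)=F_{k+1}(a)+\frac1{2L}\|g\|^2\le qF_k(a)\le qE_k(a)$.
\end{enumerate}

\begin{remark}
Item (ii) implies the TM result of \cite{ZMY26} for every $\kappa>1$. With $r=\sqrt{(1+t)/(1+t^2)}>1$, the exact factor obtained there is
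\[
\varrho_*=\frac{1-t^2}{1+t^2+2(r-1)/(r+1)}.
\]
Since $2(r-1)/(r+1)<r^2-1<t-t^2$, we have $\varrho_*>1-t=q$.
\end{remark}

\section{Varying and adaptive parameters}\label{sec:vary}
This section treats the three parameter rules of \cite{ZMY26}. They were designed around the terms of \eqref{zmy}, so we use that form of the bound.

\subsection{UGM-I: The rule \texorpdfstring{$\theta A=1$}{theta A = 1}}
\begin{mdframed}
\textbf{UGM-I.} At every step, the parameters satisfy $\theta A=1$ and
\begin{equation}\label{cond}
q_{k+1}a_{k+1}\le\varrho a_k,\qquad D\ge0,\qquad\Gamma+\frac D{L+\mu}\ge0.
\end{equation}
\end{mdframed}

\begin{theorem}\label{thm:I}
If \eqref{cond} holds and $R\ge0$, then $G_{k+1}\le\varrho G_k$. This is the case at every step of UGM-I.
\end{theorem}
\begin{proof}
By \eqref{ball},
\[
S\ge\frac\mu2(1-c^2)\|x\|^2=\frac{2L-\mu}{2L^2}\|g\|^2\ge\frac{\|g\|^2}{L+\mu}.
\]
So the right-hand side of \eqref{zmy} is at least $R$. If $\theta A=1$, then $R=\frac{\mu A}2\|x-z\|^2\ge0$.
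\end{proof}

\begin{mdframed}
\textbf{UGM-I (explicit).} Let $\varrho_0\le\varrho<\frac{\kappa-1}{\kappa+1}$ and $a_0\ge\frac{(1-\varrho)[\kappa(1-\varrho)-\varrho-1]}{\varrho(1+\varrho)}$. Put
\begin{equation}\label{explicit}
a_{k+1}=\varrho a_k+1-\varrho,\qquad q_{k+1}=\frac{\varrho a_k}{a_{k+1}},
\end{equation}
and take $\theta_k=1/A=\frac\varrho{1-\varrho}+\frac1{a_k}$.
\end{mdframed}

\begin{lemma}\label{lem:explicit}
The sequences \eqref{explicit} satisfy \eqref{cond}, and $a_k\ge\min\{1,a_0\}>0$.
\end{lemma}
\begin{proof}
The upper bound on $\varrho$ makes $a_0$ positive, and each $a_{k+1}$ is a convex combination of $a_k$ and $1$. This gives the last claim. By \eqref{explicit}, the first two conditions in \eqref{cond} are equalities, and the third reads $a_{k+1}\ge\underline a:=\kappa(1-\varrho)^2/(1+\varrho)$. The lower bounds on $\varrho$ and $a_0$ say exactly that $1\ge\underline a$ and $a_1\ge\underline a$. Taking convex combinations finishes the proof.
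\end{proof}

\subsection{UGM-II and UGM-III: Adaptive choice of \texorpdfstring{$\theta$}{theta}}
Write $B:=\|y-z\|^2$, $C:=\langle\nabla f(z),y-z\rangle$ and $s(\theta):=\theta/(1+\theta)$.

\begin{mdframed}
\textbf{UGM-II and UGM-III.} Take $\varrho$, $a_k$ and $q_{k+1}$ from UGM-I (explicit). Fix $0<\underline\theta\le\frac\varrho{1-\varrho}$ and $\bar\theta\ge\frac\varrho{1-\varrho}+\max\{1,1/a_0\}$.
\begin{enumerate}
\item[(a)] If $C+Ls(\bar\theta)B\le0$, set $\theta_k=\bar\theta$.
\item[(b)] If $C+\mu s(\underline\theta)B\ge0$, set $\theta_k=\underline\theta$.
\item[(c)] Otherwise, UGM-II sets $\theta_k=1/A$, and UGM-III takes any $\theta_k\in[\max\{\underline\theta,\tilde\theta\},1/A]$, where
\[
\tilde\theta:=\frac{-2C}{\mu B+(1-A)C+\sqrt\Delta},\qquad\Delta:=\mu^2B^2+2\mu BC+(1+A)^2C^2.
\]
\end{enumerate}
If both (a) and (b) apply, either may be used.
\end{mdframed}

\begin{theorem}
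For UGM-II and UGM-III, $G_{k+1}\le\varrho G_k$ at every step.
\end{theorem}
\begin{proof}
The conditions \eqref{cond} do not involve $\theta$. By Theorem~\ref{thm:I} and Lemma~\ref{lem:explicit}, it thus suffices to show that $R\ge0$. That lemma also gives $\underline\theta\le1/A\le\bar\theta$. Put $s=s(\theta)$ and $p=\langle g,y-z\rangle$. Since $x-z=s(y-z)$,
\[
R=\big(1-(1+A)s\big)p+\frac{\mu A}2s^2B,\qquad C+\mu sB\le p\le C+LsB.
\]
The bounds on $p$ come from adding \eqref{quad} for the pairs $(x,z)$ and $(z,x)$. The factor $1-(1+A)s$ has the sign of $1/A-\theta$. In case (a), this factor and $p$ are both nonpositive, and in case (b) both are nonnegative. Hence $R\ge0$ in these cases.

In case (c), the failure of (b) forces $C<0$, and so $B>0$. Since $\theta\le1/A$, we may insert the lower bound for $p$ to obtain
\[
R\ge J(s):=C+\big(\mu B-(1+A)C\big)s-\mu B\Big(1+\frac A2\Big)s^2.
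\]
The quadratic $J$ is concave and has discriminant $\Delta$. It is negative at $0$ and equals $\mu AB/(2(1+A)^2)>0$ at $s(1/A)$. Its smaller root
\[
\frac{-2C}{\mu B-(1+A)C+\sqrt\Delta}=s(\tilde\theta)
\]
therefore lies between these two points, and $J\ge0$ on $[s(\tilde\theta),s(1/A)]$. This interval contains $s$ under both rules.
\end{proof}

\section{Concluding remarks}
With the origin at the long step, the $z$-update is a dilation and the interpolation inequality is a difference of two squared norms. The resulting bound \eqref{dist} yields the one-step inequalities and all the Q-linear rates of \cite{ZMY26}. We leave two questions open.
\begin{enumerate}
\item[(i)] Condition \eqref{weights} restricts constant-parameter rates to $\varrho\ge q$. We have not determined the best contraction factor of $F_k(a)$ for the TM method.
\item[(ii)] The rule UGM-III does not use the square $\|y-cx\|^2$ discarded in Theorem~\ref{thm:zmy}. Retaining it may allow a wider range of $\theta_k$.
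\end{enumerate}

\appendix
\section{Identification of the fixed-parameter methods}\label{app}
The identifications below are due to \cite{ZMY26}. They only attach names to the rows of Table~\ref{tab}, and we check them for completeness. With constant parameters and $y^0=x^0$, substituting $z^k=(1+\theta)x^k-\theta y^k$ into \eqref{ugm} gives
\[
x^{k+1}=x^k-\frac\alpha L\nabla f(x^k)+\omega(y^{k+1}-y^k),\qquad
\alpha=\frac{(1-q)(\theta+\kappa)}{1+\theta},\qquad\omega=\frac{q\theta}{1+\theta}.
\]
The first four rows of Table~\ref{tab} yield the following recursions for the points at which gradients are evaluated.
\begin{enumerate}
\item[(i)] FGM: $\alpha=1$ and $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\item[(ii)] SC-OGM: $\omega=q/(2-q)=1/(2\gamma+1)$ with $\gamma=(\sigma+3)/(2\kappa-2)$. The identity $\kappa(1-q)^2=1+q$ gives $\alpha=1+\omega$.
\item[(iii)] TM method: $\alpha=1+q$ and $\omega=q^2/(2-q)$.
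\item[(iv)] AOR-HB: The relation $(1-q)\kappa=(2q-1)\theta$ gives $\alpha=\omega$. Since $1-q$ is a root of $mX^2-(2\sqrt\kappa+3)X+1$, we have $mq(1-q)=2q-1+\kappa(1-q)$, and hence $\omega=\kappa/m$.
\end{enumerate}
\end{document}
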